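# Overfitting without drifting: Bias and the average predictor at the interpolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rocks and Mehta used the cavity method to predict that the double-descent peak belongs entirely to the variance, while the bias stays finite. Their calculation sends the system size to infinity before removing the ridge. It therefore does not reach the peak itself, where the variance is of the order of the sample size $M$. Here we prove that the bias formula holds at finite size, uniformly through the peak. For hidden features that satisfy a Poincaré inequality and have a nondegenerate second moment, the predictor averaged over training sets lies within $M^{-1/66+o(1)}$ of an explicit population ridge predictor. The labels may depend on the inputs in any way, subject to moment bounds. The number of parameters may equal $M$, and the ridge may be as small as the natural scale of the least eigenvalue of the Hessian. For the random nonlinear features model, this proves the Rocks–Mehta expression for the bias uniformly in width and ridge. We also prove that this expression decreases with width at every ridge. The mechanism at the peak is an approximate rotation symmetry of the null space of the training data.

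## I. Introduction

Models with enough parameters to fit their training data exactly can still predict well. As parameters are added, the test error often rises to a peak at the interpolation threshold and then falls again. A basic question is how this curve divides into bias and variance.

Rocks and Mehta [1] answered this question with the classical definitions, in which one averages over training sets and holds the hidden layer fixed. They obtained closed forms for linear regression and for a two-layer network with a random hidden layer. Their central conclusion is that only the variance diverges, and that the bias of the network decreases across the threshold.

Their derivation assumes replica symmetry and takes the thermodynamic limit at fixed ridge. The peak lies elsewhere: in their units, it is reached at ridges of order $M^{-2}$. On that scale a single fitted predictor has norm of order $\sqrt M$. A finite bias then requires almost all of this predictor to cancel in the average, and an asymptotic formula for the test error cannot detect whether it does. We prove that the cancellation occurs, and we identify what remains.

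### A. Relation to Previous Work

The test error of random features regression was obtained rigorously by Mei and Montanari [2], and at polynomial scalings by Hu, Lu and Misiakiewicz [3]. Decompositions that separate the sources of randomness appear in Refs. [4–7]. These works take the large-size limit at a fixed ridge or away from the threshold.

Non-asymptotic deterministic equivalents are known for ridge, kernel and random features regression [8–11]. They describe the test error, or a bias conditional on the design, in regimes where these quantities concentrate. The anisotropic local law of Fan, Ma, Paquette and Wang [12] covers nonlinear features, but keeps the spectral parameter away from zero. Holzmüller [13] proved a general lower bound on the height of the peak. None of these results controls the average predictor at the peak.

The closest statement is due to Dereziński, Liang and Mahoney [14]. They showed that the mean of the minimum-norm estimator is exactly a population ridge solution when independent sampling is replaced by a determinantal surrogate. We prove an approximate version for independent samples. To our knowledge, it is the first that holds at the threshold for non-Gaussian features and misspecified labels.

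### B. Overview of Approach

Away from the peak, we replace the population loss by the empirical loss one data point at a time. This martingale interpolation comes from Cheng and Montanari [8]. We apply it to the estimator itself and combine it with the barrier method of Refs. [15, 16].

At the peak, we condition on all but a few data points and work in their null space, as Tao and Vu did for the least singular value [17]. We show that this space is nearly isotropic with respect to any fixed matrix. Applying this to a Stein kernel [18] gives an approximate Ward identity, that is, an identity expressing invariance under infinitesimal rotations. It forces the fluctuating part of the predictor to have nearly zero mean.

### C. Summary of Major Results

- The average predictor has a deterministic equivalent whose error is polynomially small, uniformly through the threshold.
- At the peak, with noisy labels, the total variance is $M^{1+o(1)}$, while the variance along each fixed direction is at most $M^{o(1)}$.
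- The bias formula of Ref. [1] holds uniformly for ridges down to $M^{-2}$, and it is strictly decreasing in the width.

### D. Organization of Paper

Sections II and III give the setting and definitions. Section IV states the results, Sec. V interprets them, and Sec. VI concludes. Complete proofs are in the Supplemental Material that follows the references.

## II. Theoretical Setup

Fix a function $K=K(M)\ge1$ with $K=M^{o(1)}$, and constants $C_q$ for $q\ge2$. A constant $K$ suffices for the models of Ref. [1].

### A. Data Distribution (Teacher Model)

The training set $\mathcal D$ consists of $M$ independent copies of a pair $(x,y)$. The true label is $y^*(x)=\mathbb E[y\mid x]$. We assume only

$$\mathbb E y^2\le1,\qquad (\mathbb E|y|^q)^{1/q}\le C_qK\quad\text{for all }q\ge 2.\tag{A1}$$

### B. Model Architectures (Student Models)

The student is $\hat y(x)=z(x)\cdot\hat w$, where $z(x)\in\mathbb R^N$ is a fixed vector of hidden features. With $\Sigma=\mathbb E[zz^T]$, we assume

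$$M/K\le N\le KM,\qquad \Sigma\ge K^{-1}I,\qquad |\mathbb Ez|^2\le KN,\tag{A2}$$

$$\operatorname{Var}g(z)\le K\,\mathbb E|\nabla g(z)|^2\quad\text{for all }g\in C^1(\mathbb R^N).\tag{A3}$$

The features may be dependent, uncentered and asymmetric. The Poincaré inequality (A3) holds whenever $z$ is an $O(1)$-Lipschitz function of a standard Gaussian vector or, by Ref. [19], of an isotropic log-concave vector. Deep networks with bounded Lipschitz constant are therefore covered whenever (A2) holds.

### C. Fitting Procedure

The fit parameters minimize

$$\sum_{i=1}^M\big(y_i-z(x_i)\cdot w\big)^2+\lambda|w|^2,\qquad \lambda\ge\frac1{KM}.\tag{A4}$$

Our features have entries of order one. Thus $\lambda=N\bar\lambda$, where $\bar\lambda$ is the dimensionless ridge of Ref. [1]. The scale $1/M$ is that of the least eigenvalue of the Hessian for a square Gaussian design.

We measure the distance from the peak by

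$$L=\min\big\{M,\ 1+|N-M|+\sqrt{M\lambda}\big\}.$$

In the thermodynamic limit of Ref. [1], $L$ is of order $M$. At the peak it is of order one.

## III. Bias-Variance Decomposition

For functions of a test input, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. Following Ref. [1], we set

$$\mathrm{Bias}^2=\|\mathbb E_{\mathcal D}\hat y-y^*\|^2,\qquad \mathrm{Var}=\mathbb E_{\mathcal D}\|\hat y-\mathbb E_{\mathcal D}\hat y\|^2 .$$

The average covers both the inputs and the labels of the training set. The mean test error is the sum of these two terms and the label noise.

Define the effective ridge $\lambda_*>0$ and the population predictor $\bar y$ by

$$M-\frac{\lambda}{\lambda_*}=\operatorname{Tr}\Sigma(\Sigma+\lambda_*)^{-1},\qquad \bar y(x)=z(x)\cdot(\Sigma+\lambda_*)^{-1}\mathbb E[yz].\tag{1}$$

The first equation has exactly one positive solution, by monotonicity.

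## IV. Results

### A. General Solutions

**Theorem 1.** For every $\epsilon>0$ there is an $M_0$, depending only on $\epsilon$, the function $K$ and the constants $C_q$, such that the following statements hold under (A1)–(A4) for all $M\ge M_0$.

(a) The average predictor satisfies

$$\|\mathbb E_{\mathcal D}\hat y-\bar y\|\le M^{\epsilon}\min\{L^{-1/2},\,M^{-1/66}\}.$$

The same bound holds for $\big|\mathrm{Bias}^2-\|\bar y-y^*\|^2\big|$.

(b) For every fixed function $g$ with $\|g\|\le1$,

$$\mathbb E_{\mathcal D}\langle\hat y-\bar y,g\rangle^2\le M^\epsilon/L.$$

Moreover, $\mathrm{Var}\le M^{1+\epsilon}/L$.

(c) If $L\le K$ and $\operatorname{Var}(y\mid x)\ge1/K$ almost surely, then $\mathrm{Var}\ge M^{1-\epsilon}$.

The main result is the second bound in (a), which does not deteriorate as $L$ decreases. Part (c), which is in the spirit of Ref. [13], confirms that the theorem reaches the peak.

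### B. Linear Regression

We now specialize to the models of Ref. [1], in rescaled units. Let $x\sim\mathcal N(0,I_{N_f})$ and $\beta\sim\mathcal N(0,I_{N_f}/N_f)$. Brackets around a single function denote its standard Gaussian average, and $\langle f'\rangle$ means $\langle tf(t)\rangle$.

The teacher is $y^*=f(\beta\cdot x)/\langle f'\rangle$, and the labels carry independent Gaussian noise of fixed variance. Here $f$ is continuous and polynomially bounded, with $\langle f\rangle=0$ and $\langle f'\rangle\ne0$. Put

$$\alpha_f=N_f/M,\qquad\alpha_p=N/M,\qquad\Delta f=\langle f^2\rangle/\langle f'\rangle^2-1 .$$

By linearity, the normalization in (A1) is immaterial.

For $z=x$, Theorem 1 gives $\mathrm{Bias}^2=\Delta f+\lambda_*^2/(1+\lambda_*)^2+o(1)$ in probability over $\beta$. When $\bar\lambda\to0$, Eq. (1) gives $\lambda_*=\max(\alpha_f-1,0)+o(1)$. This is the expression of Ref. [1], now valid also at $N_f=M$.

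### C. Random Nonlinear Features Model

Let $z=\varphi(W^Tx)/\langle\varphi'\rangle$, where $W$ is an $N_f\times N$ matrix with independent $\mathcal N(0,1/N_f)$ entries. Assume that $\varphi$ is Lipschitz and not affine, and that $\langle\varphi'\rangle\ne0$. ReLU is an example. Define

$$\Delta\varphi=\frac{\langle\varphi^2\rangle-\langle\varphi\rangle^2}{\langle\varphi'\rangle^2}-1>0,\qquad F(\kappa)=\alpha_f\frac{(1-\kappa)(\kappa+\Delta\varphi)}{\kappa}.$$

Let $\kappa\in(0,1)$ be the unique solution, with $F(\kappa)<\min(1,\alpha_p)$, of

$$\big(1-F(\kappa)\big)\Big(1-\frac{F(\kappa)}{\alpha_p}\Big)=\alpha_f\bar\lambda\,\frac{1-\kappa}{\kappa}.\tag{2}$$

This is the susceptibility $\kappa$ of Ref. [1]. In terms of it, their expression for the bias reads

$$\mathcal B=\Delta f+\frac{\kappa^2+h\,\Delta\varphi}{1-h},\qquad h=\frac{\alpha_f}{\alpha_p}(1-\kappa)^2.\tag{3}$$

**Theorem 2.** As $M\to\infty$,

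$$\mathbb E_{W,\beta}\big|\mathrm{Bias}^2-\mathcal B\big|\to0,$$

uniformly over $\alpha_f,\alpha_p$ in compact subsets of $(0,\infty)$ and over all $\bar\lambda\ge M^{-2}$. For each $\alpha_f$ and each $\bar\lambda>0$, the function $\mathcal B$ is strictly decreasing in $\alpha_p$.

In particular, at $N=M$ and $\bar\lambda=M^{-2}$ the squared bias converges to $\Delta f+\kappa_c$, where $F(\kappa_c)=1$. The simulations of Ref. [1], with $M=512$ and ridge $10^{-6}$, lie on this scale.

## V. Understanding bias at the interpolation threshold

### A. Unexpressed signal does not average out automatically

Write the label as its best linear approximation in the features plus a residual. Independent noise in the residual disappears from $\mathbb E_{\mathcal D}\hat y$ exactly. Signal that the student cannot express is different, because it is uncorrelated with the features but not independent of them. Near the threshold the fit amplifies it by a factor of order $\sqrt M$, so even a weak dependence could produce a large bias. Theorem 1 shows that this does not happen.

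### B. A rotation symmetry protects the bias

When $L$ is large, each fixed coefficient of the fitted model concentrates, and this controls its mean. At the peak that argument fails. There a coefficient is determined mainly by the directions that most of the training points leave unconstrained. The few remaining points have an almost rotation-invariant distribution in those directions, so their contribution has almost no preferred sign.

### C. Some regularization is necessary

For Gaussian linear regression with Gaussian noise, $N=M$ and $\lambda=0$, each coefficient error has a Cauchy distribution. The average predictor then does not exist. A statement that is uniform through the threshold must therefore keep a positive ridge.

## VI. Conclusions

The bias predicted by Rocks and Mehta is correct at finite size and at the double-descent peak. Its general form, $\|\bar y-y^*\|^2$, depends only on second moments and holds well beyond their two architectures.

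The result has limits. The exponent $1/66$ is unlikely to be optimal. We determine the order of the variance at the peak but not its constant. The width must be comparable to the sample size, and discrete features are excluded by (A3). At the threshold, ridges smaller than $1/M$ by a power of $M$ are not covered.

## References

1. J. W. Rocks and P. Mehta, *Memorizing without overfitting*, arXiv:2010.13933.
2. S. Mei and A. Montanari, *The generalization error of random features regression*, arXiv:1908.05355.
3. H. Hu, Y. M. Lu and T. Misiakiewicz, *Asymptotics of random feature regression beyond the linear scaling regime*, arXiv:2403.08160.
4. B. Adlam and J. Pennington, *Understanding double descent requires a fine-grained bias-variance decomposition*, NeurIPS (2020).
5. S. d'Ascoli, M. Refinetti, G. Biroli and F. Krzakala, *Double trouble in double descent*, ICML (2020).
6. L. Lin and E. Dobriban, *What causes the test error?*, J. Mach. Learn. Res. 22 (2021).
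7. A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan, *Scaling and renormalization in high-dimensional regression*, arXiv:2405.00592.
8. C. Cheng and A. Montanari, *Dimension free ridge regression*, Ann. Statist. 52 (2024).
9. T. Misiakiewicz and B. Saeed, *A non-asymptotic theory of kernel ridge regression*, arXiv:2403.08938.
10. L. Defilippis, B. Loureiro and T. Misiakiewicz, *Dimension-free deterministic equivalents and scaling laws for random feature regression*, arXiv:2405.15699.
11. D. Schröder, D. Dmitriev, H. Cui and B. Loureiro, *Asymptotics of learning with deep structured (random) features*, arXiv:2402.13999.
12. Z. Fan, R. Ma, E. Paquette and Z. Wang, *Anisotropic local law for non-separable sample covariance matrices*, arXiv:2602.17960.
13. D. Holzmüller, *On the universality of the double descent peak in ridgeless regression*, arXiv:2010.01851.
14. M. Dereziński, F. Liang and M. W. Mahoney, *Exact expressions for double descent and implicit regularization via surrogate random design*, NeurIPS (2020).
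15. J. Batson, D. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).
16. N. Srivastava and R. Vershynin, *Covariance estimation for distributions with $2+\varepsilon$ moments*, Ann. Probab. 41 (2013).
17. T. Tao and V. Vu, *Random matrices: the distribution of the smallest singular values*, arXiv:0903.0614.
18. T. Courtade, M. Fathi and A. Pananjady, *Existence of Stein kernels under a spectral gap, and discrepancy bounds*, Ann. Inst. H. Poincaré Probab. Statist. 55 (2019).
19. B. Klartag, *Logarithmic bounds for isoperimetry and slices of convex sets*, Ars Inveniendi Analytica (2023).
20. M. Gromov and V. Milman, *A topological application of the isoperimetric inequality*, Amer. J. Math. 105 (1983).

---

# Supplemental Material

## S1. Notation Conventions and Basic Estimates

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $M^{-C}$ for every fixed $C$ and all large $M$. We write $X\prec Y$, $Y\succ X$ or $X=O_\prec(Y)$ if $|X|\le M^\epsilon Y$ w.o.p. for every $\epsilon>0$.

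All estimates are uniform in the model and in deterministic vectors. We may therefore take unions over polynomially many indices. The letter $e$ denotes a deterministic unit vector, and $\epsilon_0$ denotes a fixed positive number. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

We whiten the features by setting

$$v=\Sigma^{-1/2}z,\quad \bar v=\mathbb Ev,\quad \theta_*=\mathbb E[yv],\quad r=y-\theta_*\cdot v,\quad \Lambda=\lambda\Sigma^{-1},\quad S_m=\sum_{i\le m}v_iv_i^T .$$

Then $\mathbb Evv^T=I$ and $\mathbb E[rv]=0$. Each of $|\bar v|$, $|\theta_*|$ and $\mathbb Er^2$ is at most one. The vector $\theta=\Sigma^{1/2}\hat w-\theta_*$ minimizes

$$\sum_i(r_i-v_i\cdot\theta)^2+(\theta+\theta_*)^T\Lambda(\theta+\theta_*).\tag{S1}$$

We have $\hat y-\bar y=v\cdot(\theta-\bar\theta)$, where

$$\theta=(\Lambda+S_M)^{-1}\Big(\sum_ir_iv_i-\Lambda\theta_*\Big),\qquad\bar\theta=-\lambda_*(\Sigma+\lambda_*)^{-1}\theta_* .\tag{S2}$$

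By (A3), the covariance of $z$ is at most $KI$. Hence $\|\Sigma\|\le K(N+1)$, and all but one eigenvalue of $\Sigma$ are at most $K$. It follows that $\Lambda\ge M^{-3}$, so $\theta$ and $(\Lambda+S_m)^{-1}$ have polynomially bounded moments. For such quantities, a bound $X\prec b$ with deterministic $b\ge M^{-C}$ implies $\|X\|_q\le M^{o(1)}b$. We use this whenever we take expectations.

**Lemma 1.**

(a) For fixed $q$, a deterministic vector $a$ and a deterministic matrix $B$,

$$\|a\cdot v\|_q\le M^{o(1)}|a|,\qquad\|v^TBv-\operatorname{Tr}B\|_q\le M^{o(1)}\|B\|_F,\qquad\|r\|_q\le M^{o(1)}.$$

(b) There is a matrix-valued function $\tau(v)$ such that, for every $a$, we have $\mathbb E|\tau^Ta|^2\le K^2|a|^2$ and

$$\mathbb E\big[a\cdot(v-\bar v)\,g(v)\big]=\mathbb E\big[a^T\tau(v)\nabla g(v)\big].$$

Here $g$ is any $C^1$ function with polynomially bounded gradient.

*Proof.* The vector $v$ satisfies a Poincaré inequality with constant $K^2$, so all its moments are finite [20]. Let $g$ be a centered polynomial and $q\ge4$. Applying the inequality to $|g|^{q/2}$ gives

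$$\|g\|_q^q\le\|g\|_{q/2}^q+\tfrac14K^2q^2\|g\|_q^{q-2}\|\nabla g\|_q^2 .$$

Thus $\|g\|_q\le2\|g\|_{q/2}+qK\|\nabla g\|_q$, and iteration gives $\|g\|_q\le C'_qK\|\nabla g\|_q$. This proves the bound for linear forms, and hence the bound for $r$. For quadratic forms, the gradient is $(B+B^T)v$. Its length has $L^q$ norm at most $M^{o(1)}\|B\|_F$ by Minkowski's inequality.

Part (b) is the construction of Ref. [18]. The map $\nabla g\mapsto\mathbb E[a\cdot(v-\bar v)g]$ is a linear functional of norm at most $K|a|$ on the gradients in $L^2$. Its Riesz representative in their closure is linear in $a$. We call it $\tau^Ta$. ∎

In recursions, $\mathcal C(b)$ denotes a term with conditional mean zero given the past, and with conditional $L^q$ norm at most $M^{o(1)}b$ for each fixed $q$. For deterministic $b_m$, Burkholder's inequality gives $\sum\mathcal C(b_m)\prec(\sum b_m^2)^{1/2}$ on every interval of indices. Each recursion is stopped when an a priori bound used in it first fails.

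## S2. Replacing the Population by the Sample

Let $n\le M$. In this section, $\Lambda$ is any deterministic positive definite matrix, and $\theta^\circ$ is a deterministic vector with $|\theta^\circ|\le1$. Let $\chi\in(0,1)$ be the unique solution of

$$\chi+\operatorname{Tr}(n+\Lambda/\chi)^{-1}=1.\tag{S3}$$

For $0\le m\le n$, define

$$\Gamma_m=\Big(n-m+\frac{\Lambda+S_m}{\chi}\Big)^{-1},\qquad\theta_m=\frac{\Gamma_m}{\chi}\Big(\sum_{i\le m}r_iv_i-\Lambda\theta^\circ\Big).$$

**Lemma 2.** Let $J$ be an integer with $M^{\epsilon_0}\le J\le n$. Suppose that w.o.p. $\|\Gamma_m\|\le1/J$ for all $m$. Then, uniformly in $\Lambda$,

$$\chi+\operatorname{Tr}\Gamma_n-1\prec\frac1J,\qquad e^T\Gamma_ne\prec\frac1n,\qquad|\theta_n|^2\prec\frac nJ,\qquad e\cdot(\theta_n-\theta_0)\prec J^{-1/2}.$$

*Proof.* Put $d_m=\max(n-m,J)$, so that $\|\Gamma_m\|\le1/d_m$. We will use

$$\sum_{l\le i<m}d_i^{-1}\le1+\log\frac{d_l}{d_m},\qquad\sum_id_i^{-3/2}\le CJ^{-1/2},\qquad\sum_id_i^{-2}\le C/J.\tag{S4}$$

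Consider one step. We drop the index $m$, mark step $m+1$ with a prime, and call the new data point $(v,r)$. Set $D=\chi+v^T\Gamma v$ and $\rho=r-v\cdot\theta$. The Sherman–Morrison formula gives

$$\Gamma^\circ:=\Gamma-\frac{\Gamma vv^T\Gamma}{D},\qquad\Gamma'=\Gamma^\circ(1-\Gamma^\circ)^{-1},\tag{S5}$$

$$\theta'-\theta=\Gamma'\Big(\theta+\frac{\rho v}{\chi}\Big)=(1+\Gamma')\,\Gamma\Big(\theta+\frac{\rho-v^T\Gamma\theta}{D}\,v\Big).\tag{S6}$$

*Step 1: the trace.* Let $\xi=\chi+\operatorname{Tr}\Gamma-1$, so that $\xi_0=0$. Stop if $|\xi|>1/2$. Before stopping, $\operatorname{Tr}\Gamma^j\le2d^{1-j}$ for $j\ge1$. Lemma 1 then gives

$$D=1+\xi+\mathcal C(d^{-1/2}),\qquad|\Gamma v|^2=\operatorname{Tr}\Gamma^2+\mathcal C(d^{-3/2}).$$

We also have $0\le\operatorname{Tr}\Gamma^2-\operatorname{Tr}(\Gamma^\circ)^2\le2|\Gamma v|^2/(dD)\prec d^{-2}$. Taking the trace in (S5) and expanding $1/D$ to first order yields

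$$\xi'=\xi-\frac{|\Gamma v|^2}{D}+\operatorname{Tr}\Gamma^2+O_\prec(d^{-2})=(1+a)\xi+\mathcal C(d^{-3/2})+O_\prec(d^{-2}),$$

where $a=\operatorname{Tr}\Gamma^2/(\chi+\operatorname{Tr}\Gamma)\in[0,1/d]$.

An error made at step $l$ enters $\xi_m$ with weight $\prod_{l<i<m}(1+a_i)\le Cd_l/d_m$. These weights are monotone in $l$. By (S4), the remainders contribute $O_\prec(1/d_m)$.

For the centered terms, divide the indices into $O(\log M)$ blocks, on each of which $d_l\in[b,2b)$ for some $b$. A block has $O(b)$ indices, so its partial sums are $O_\prec(1/b)$. By summation by parts, it contributes $O_\prec(1/d_m)$. Hence $\xi_m\prec1/d_m$ up to and including the stopping time, and w.o.p. the process never stops. From now on, $D=1+O_\prec(d^{-1/2})$ and $|\Gamma v|\prec d^{-1/2}$.

*Step 2: a diagonal entry.* For any $w$ determined by the past, (S5) gives

$$|\Gamma^\circ w|=|\Gamma w|\big(1+O_\prec(d^{-1/2})\big),\qquad|\Gamma'w|\prec|\Gamma w|.$$

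Let $\gamma=e^T\Gamma e$, so that $|\Gamma e|^2\le\gamma/d$. By (S5),

$$\frac{\gamma'}{\gamma}=1+\frac{|\Gamma e|^2-(e^T\Gamma v)^2}{\gamma}+O_\prec(d^{-3/2})=1+\mathcal C(d^{-1})+O_\prec(d^{-3/2}).$$

Use $\log(1+t)\le t$, Eq. (S4) and $\gamma_0\le1/n$. We find that w.o.p. $\gamma_m\le2/n$ for all $m$.

*Step 3: the norm.* Put $U=1+|\theta|^2$. Conditionally on the past,

$$\mathbb E[\rho v]=-\theta,\qquad\mathbb E\rho^2\le U,\qquad\rho\prec\sqrt U.$$

The coefficient of $v$ in the last expression of (S6) is $\rho+O_\prec(\sqrt{U/d})$. Since $\theta+\rho v$ is centered, every $w$ determined by the past satisfies

$$w\cdot(\theta'-\theta)=\mathcal C\big(|\Gamma w|\sqrt U\big)+O_\prec\big(|\Gamma w|\sqrt{U/d}\big).\tag{S7}$$

Equation (S6) also gives $\theta'-\theta=\rho\,\Gamma v+O_\prec(\sqrt U/d)$. Therefore

$$|\theta'-\theta|^2=\rho^2\operatorname{Tr}\Gamma^2+O_\prec(Ud^{-3/2}).$$

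Take $w=\theta$ in (S7) and use $\operatorname{Tr}\Gamma^2\le(1+|\xi|)/d$. This gives

$$U'/U\le1+d^{-1}+\mathcal C(d^{-1})+O_\prec(d^{-3/2}).$$

Since $U_0\le2$, Eq. (S4) shows that w.o.p. $U_m\le Cn/d_m$ for all $m$.

*Step 4: a coefficient.* Steps 2 and 3 give $|\Gamma e|\sqrt U\le C/d$. Thus (S7) with $w=e$ becomes

$$e\cdot(\theta'-\theta)=\mathcal C(d^{-1})+O_\prec(d^{-3/2}).$$

Summing and using (S4) completes the proof. ∎

For $N-s\le M$, let $A_s$ be the matrix with rows $v_1,\dots,v_{N-s}$. Let $\mathbf r_s$ be the corresponding vector of residuals, and let $\Pi_s$ be the orthogonal projection onto $\ker A_s$.

**Lemma 3.**

(a) If $M^{\epsilon_0}\le s\le M^{1/2}$, then $A_s$ has full row rank w.o.p., and

$$|\Pi_se|^2\prec\frac sM,\qquad\|A_s^+\|_F^2+|A_s^+\mathbf r_s|^2\prec\frac Ms,\qquad|(A_s^+)^Te|+|e\cdot A_s^+\mathbf r_s|\prec s^{-1/2}.$$

(b) Let $M^{\epsilon_0}\le T\le M^{1-\epsilon_0}$, $\mu=T^2/N$ and $n=N+o(T)\le M$. Let $v$ be a fresh sample. Then w.o.p. both $\operatorname{Tr}(\mu+S_n)^{-1}$ and $1+v^T(\mu+S_n)^{-1}v$ equal $(1+o(1))N/T$. Moreover, $\tilde\theta=(\mu+S_n)^{-1}\sum_{i\le n}r_iv_i$ satisfies

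$$|\tilde\theta|^2\prec M/T,\qquad\sum_{i\le n}(r_i-v_i\cdot\tilde\theta)^2\prec T.$$

*Proof.* (a) Apply Lemma 2 with $n=N-s$, $\theta^\circ=0$ and $\Lambda=tI$. Equation (S3) gives $t/\chi=N/(1-\chi)-n\ge s$, so we may take $J=s$. As $t\downarrow0$, we have $t/\chi\to s$, $\Gamma_n\to\Pi_s/s$ and $\theta_n\to A_s^+\mathbf r_s$. The estimates are uniform in $t$. They therefore give the bounds on $\Pi_se$, $A_s^+\mathbf r_s$ and $e\cdot A_s^+\mathbf r_s$.

Let $\Pi^{(i)}$ project onto the orthogonal complement of the rows other than $v_i$. It is independent of $v_i$ and distributed as $\Pi_{s+1}$. By Lemma 1, w.o.p. $|\Pi^{(i)}v_i|^2\ge s/2$ for all $i$, so the rank is full. The $i$th column of $A_s^+$ is then $\Pi^{(i)}v_i/|\Pi^{(i)}v_i|^2$. Since $e\cdot\Pi^{(i)}v_i\prec\sqrt{s/M}$, summing over columns proves the other two bounds.

(b) Take $\Lambda=\mu I$ and $\theta^\circ=0$, and put $a=\mu/\chi$. Equation (S3) becomes $a-n\mu/a=N-n+\mu$. Hence $a=(1+o(1))T$ and $\chi=(1+o(1))T/N$.

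Lemma 2 applies with $J=\lfloor T/2\rfloor$. Together with Lemma 1, it gives all the claims except the last. For that claim, use the leave-one-out identity

$$r_i-v_i\cdot\tilde\theta=\frac{r_i-v_i\cdot\tilde\theta_{-i}}{1+v_i^T(\mu+S_n-v_iv_i^T)^{-1}v_i},$$

where $\tilde\theta_{-i}$ is fitted without point $i$. The bounds for $n-1$ points show that this is $O_\prec(\sqrt{T/M})$. ∎

## S3. Lower Bounds on the Hessian

From now on, $\Lambda=\lambda\Sigma^{-1}$.

**Lemma 4.**

(a) For $m\ge M/2$, and simultaneously for all $w$,

$$|w|^2\prec w^T\Lambda w/\lambda+w^TS_mw/M .$$

(b) If $k=M-N\ge M^{\epsilon_0}$ and $m\ge N+\lfloor k/2\rfloor$, then $\lambda_{\min}(S_m)\succ k^2/M$.

*Proof.* (a) Write $w=\Sigma^{1/2}a$, and let $\hat z$ be the mean of $z_1,\dots,z_m$. Then

$$|w|^2=\operatorname{Var}(a\cdot z)+(a\cdot\mathbb Ez)^2\le\big(K+2|\hat z-\mathbb Ez|^2\big)|a|^2+2w^TS_mw/m .$$

The moment argument of Lemma 1, applied to $z$, shows that each coordinate of $\hat z-\mathbb Ez$ is $O_\prec(M^{-1/2})$. Hence $|\hat z-\mathbb Ez|\prec1$. Finally, $|a|^2=w^T\Lambda w/\lambda$.

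(b) Fix a small $\epsilon>0$ and set

$$T=kM^{-3\epsilon},\qquad\mu=T^2/N,\qquad g=N/T,\qquad\delta=M^{-2\epsilon}/g.$$

Let $G_i=(S_{N+i}+\mu-i\delta)^{-1}$ and $X_i=\operatorname{Tr}G_i$. By Lemma 3(b), $X_0\le2g$ w.o.p. Stop when $X_i>M^\epsilon g$.

Before stopping, $\delta\|G_i\|\le M^{-\epsilon}$. Thus $G_{i+1}$ is positive definite, and

$$X_{i+1}\le X_i-Y+2\delta\operatorname{Tr}G_i^2,\qquad Y=\frac{|G_iv|^2}{1+v^TG_iv}\in[0,X_i].$$

Conditionally on the past, Cauchy–Schwarz and Lemma 1 give

$$\mathbb EY\ge\frac{(\operatorname{Tr}G_i^2)^2}{\mathbb E\big[|G_iv|^2(1+v^TG_iv)\big]}\ge M^{-o(1)}\frac{\operatorname{Tr}G_i^2}{1+X_i}\ge M^{\epsilon/2}\delta\operatorname{Tr}G_i^2 .$$

For each fixed $q\ge1$,

$$X_{i+1}^q\le X_i^q-X_i^{q-1}\big(Y-q2^q\delta\operatorname{Tr}G_i^2\big).$$

The stopped process $X_i^q$ is therefore a supermartingale for large $M$. Given $X_0\le2g$, the probability of stopping is at most $(2M^{-\epsilon})^q$.

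Since $q$ is arbitrary, $G_i$ is positive definite at $i=\lfloor k/2\rfloor$ w.o.p. This gives

$$\lambda_{\min}(S_m)\ge\lfloor k/2\rfloor\delta-\mu\ge\mu\ge k^2M^{-1-6\epsilon}.\qquad∎$$

## S4. Solutions Away from the Peak

**Proposition 5.** If $L\ge M^{\epsilon_0}$, then $e\cdot(\theta-\bar\theta)\prec L^{-1/2}$.

*Proof.* Apply the construction of Sec. S2 with $n=M$ and $\theta^\circ=\theta_*$. Comparing (S3) with (1) gives $\chi=\lambda/(M\lambda_*)$. Hence $\theta_0=\bar\theta$ and $\theta_M=\theta$.

It suffices to show that $\|\Gamma_m\|\prec1/L$. Lemma 2 then applies with $J=\lfloor LM^{-\epsilon}\rfloor$ for every small $\epsilon$.

The bound is immediate if $M-m\ge L/4$, so assume $M-m<L/4$. Lemma 4(a) gives $\lambda_{\min}(\Lambda+S_m)\succ\min(\lambda,M)$. As $\chi\le1$, this settles the case $\lambda\ge M$. For $\lambda<M$, rewrite (S3) as

$$M\chi+N-M=\operatorname{Tr}\Lambda(\Lambda+M\chi)^{-1}\le K^2\lambda/\chi .\tag{S8}$$

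If $N\ge M$, this gives $\lambda/\chi\ge\max\{(N-M)/K^2,\ \sqrt{M\lambda}/K\}\succ L$, as required.

If $N<M$, it gives $M\chi\le2(M-N)+2K\sqrt{M\lambda}\prec L$. It is then enough to show $\lambda_{\min}(\Lambda+S_m)\succ L^2/M$. When $M-N\le L/2$, this holds because $\lambda\succ L^2/M$. When $M-N>L/2$, it follows from Lemma 4(b). ∎

## S5. Solutions at the Peak

### A. Isotropy of the Null Space

**Lemma 6.** Let $M^{\epsilon_0}\le s\le M^{1/2}$ and $N-s\le M$. Every deterministic matrix $B$ with zero trace, symmetric or not, satisfies

$$\mathbb E\|\Pi_sB\Pi_s\|_F^2\le M^{o(1)}(s/M)^2\|B\|_F^2 .$$

*Proof.* Reveal the rows one at a time. Start from $P_N=I$ and set $P_{j-1}=P_j-uu^T$, where $u=P_jv/|P_jv|$ and $v$ is the next row. If $P_jv=0$, let $u$ be any unit vector in the range of $P_j$. Then $P_j$ has rank $j$, and $P_s=\Pi_s$ w.o.p.

Put

$$b_j=\operatorname{Tr}(P_jB)/j,\qquad B_j=P_jBP_j-b_jP_j,\qquad Q_j=\|B_j\|_F^2.$$

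The matrix $B_{j-1}$ is the traceless part of $P_{j-1}B_jP_{j-1}$ on the range of $P_{j-1}$. Therefore

$$Q_{j-1}\le Q_j-|B_ju|^2-|B_j^Tu|^2+(u^TB_ju)^2,\qquad b_{j-1}-b_j=-\frac{u^TB_ju}{j-1}.$$

Condition on the past. By Lemma 1, $|P_jv|^2=j(1+O(j^{-1/3}))$ w.o.p. Also,

$$\mathbb E|B_jv|^2=\mathbb E|B_j^Tv|^2=Q_j,\qquad\mathbb E(v^TB_jv)^2\le M^{o(1)}Q_j.$$

The exceptional event contributes negligibly, by the higher moments in Lemma 1. Hence $\mathbb E(u^TB_ju)^2\le M^{o(1)}Q_j/j^2$, and

$$\mathbb EQ_{j-1}\le\big(1-2/j+O(j^{-4/3})\big)\,\mathbb EQ_j .$$

It follows that $\mathbb EQ_j\le C(j/N)^2\|B\|_F^2$. Since $b_N=0$,

$$\|b_s\|_2\le M^{o(1)}\sum_{j>s}j^{-2}(\mathbb EQ_j)^{1/2}\le M^{o(1)}\|B\|_F/N .$$

The claim follows from $\|P_sBP_s\|_F^2=Q_s+sb_s^2$. ∎

### B. The Ward Identity

**Proposition 7.** Fix $0<\gamma\le1/33$ and set $T=M^\gamma$. If $L\le TM^{-\epsilon_0}$, then

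$$e\cdot(\theta-\bar\theta)\prec T^{3/2},\qquad\big|\mathbb E\,e\cdot(\theta-\bar\theta)\big|\le M^{o(1)}\big(T^{-1/2}+T^5M^{-1/6}\big).$$

*Proof.* Here $N=M+o(T)$ and $\|\Lambda\|\le K\lambda\le\mu:=T^2/N$.

We first dispose of $\bar\theta$. Equation (1) gives

$$\frac{\lambda}{\lambda_*}+N-M=\operatorname{Tr}\lambda_*(\Sigma+\lambda_*)^{-1}\ge\frac{(N-1)\lambda_*}{K+\lambda_*}.$$

If $\lambda_*\ge T/M$, the left side is at most $2TM^{-\epsilon_0}$ and the right side is at least $T/(4K)$. This is impossible for large $M$. Hence $|\bar\theta|\le K\lambda_*\le KT/M$, which is negligible.

Set

$$s=\lfloor T^2\rfloor,\qquad s'=\lfloor M^{1/3}\rfloor,\qquad\Pi=\Pi_s,\qquad\Pi'=\Pi_{s'}.$$

Then $\Pi\le\Pi'$. Call the first $N-s$ data points *old* and the others *new*. There are at most $2s$ new points, and both projections depend only on the old ones.

*Step 1: a priori bounds.* Let $R=M^{-1}(\Lambda+S_M)^{-1}$, and define the norm

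$$|w|_*=|w|+\sqrt{s'}\,|(1-\Pi')w| .$$

We claim that

$$\sum_i(r_i-v_i\cdot\theta)^2\prec T,\qquad|\theta|_*\prec\sqrt{TM},\qquad|Rw|_*\prec(w^TRw)^{1/2}\prec|w|,\tag{S9}$$

the last simultaneously for all $w$.

Testing (S1) with the vector $\tilde\theta$ of Lemma 3(b) shows that its minimum is $O_\prec(T)$. This proves the first bound. The fitted labels have squared norm at most $\sum y_i^2\prec M$. Lemma 4(a), applied to $\theta+\theta_*$, then gives $|\theta|^2\prec T/\lambda+1\prec TM$. By Lemma 3(a),

$$(1-\Pi')\theta=A_{s'}^+\mathbf r_{s'}-A_{s'}^+(\mathbf r_{s'}-A_{s'}\theta)=O_\prec\big(\sqrt{TM/s'}\big).$$

This proves the second bound.

For the third, Lemma 4(a) and (A4) give $\|R\|\prec1$. In addition,

$$s'|(1-\Pi')Rw|^2\prec M|A_{s'}Rw|^2\le w^TRw .$$

The same argument proves (S9) after any one new point is deleted from the sample.

The purpose of this norm is the following inequality. For a unit vector $u$ in the range of $\Pi$ and any matrix $B$,

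$$|u^TBw|\le\big(\|\Pi'B\Pi'\|_F+|B^Tu|/\sqrt{s'}\big)\,|w|_* .\tag{S10}$$

*Step 2: reduction to the null space.* Since $1-\Pi=A_s^+A_s$, Lemma 3(a) and (S9) give

$$e\cdot\theta-(\Pi e)\cdot\theta=e\cdot A_s^+\mathbf r_s-\big((A_s^+)^Te\big)\cdot(\mathbf r_s-A_s\theta)\prec T^{-1/2}.\tag{S11}$$

Choose orthonormal vectors $u_1,u_2$ in the range of $\Pi$, as measurable functions of the old points, so that $\Pi e=\ell u_1$ with $\ell\ge0$. By Lemma 3(a), $\ell\prec T/\sqrt M$. Together with (S9) and (S11), this proves the first assertion of the proposition. It remains to estimate $\mathbb E[\ell\,u_1\cdot\theta]$.

*Step 3: an infinitesimal rotation.* Let

$$\Omega=u_2u_1^T-u_1u_2^T,\qquad\mathcal L=\sum_{i\text{ new}}(\Omega v_i)\cdot\nabla_{v_i}.$$

The operator $\mathcal L$ acts on the expression (S2) for $\theta$, with the $r_i$ held fixed. Since $\Omega v_i=0$ for old points,

$$\mathcal LS_M=\Omega S_M-S_M\Omega,\qquad\mathcal L\sum_ir_iv_i=\Omega\sum_ir_iv_i.$$

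Differentiating (S2) now gives the exact identity

$$\mathcal L\theta=\Omega\theta+R(\Omega B_0-B_0\Omega)\theta+MR\,\Omega\Lambda\theta_*,\tag{S12}$$

where $B_0$ is the traceless part of $M\Lambda$.

We have $\|B_0\|\le2T^2$. By Lemma 6, the prefactor in (S10) for $B=B_0$ has $L^2$ norm at most

$$M^{o(1)}T^2\big(s'/\sqrt M+1/\sqrt{s'}\big)=T^2M^{-1/6+o(1)}.$$

Take the inner product of (S12) with $\ell u_2$, and note that $u_2\cdot\Omega\theta=u_1\cdot\theta$. The middle term is a sum of four products, each of the form

$$\pm\ell\,(u_2^TRu_j)(u_k^TB_0\theta)\qquad\text{or}\qquad\pm\ell\,(u_j^TB_0Ru_2)(u_k\cdot\theta).$$

We bound these by (S9) and (S10). The last term is $O_\prec(\ell T^2)$. Hence

$$\mathbb E[\ell\,u_1\cdot\theta]=\mathbb E[\ell\,\mathcal L(u_2\cdot\theta)]+O\big(T^{7/2}M^{-1/6+o(1)}\big).\tag{S13}$$

*Step 4: the rotation has small mean.* Fix one new point $(v,r)$ and condition on all the others. In this step, $R$ denotes the resolvent of Step 1 computed without this point, and $b$ denotes the corresponding value of $\theta$. Put $a=Ru_2$ and $D=M^{-1}+v^TRv$. The Sherman–Morrison formula gives

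$$u_2\cdot\theta=u_2\cdot b+r\Psi(v)+\Phi(v),\qquad\Psi=\frac{a\cdot v}{D},\qquad\Phi=-\frac{(a\cdot v)(b\cdot v)}{D}.$$

Because $\Lambda\le\mu$, Lemma 3(b) gives $D\ge1/(2T)$ w.o.p. For $u\in\{u_1,u_2\}$, Eq. (S9) and Lemma 1 give

$$|a|_*+|Ru|_*\prec1,\qquad|b|_*+|b\cdot v|\prec\sqrt{TM},\qquad|Rv|_*+|a\cdot v|+|u^TRv|\prec\sqrt D .$$

Write $p=(a\cdot v)(b\cdot v)$, so that $\nabla p=(b\cdot v)a+(a\cdot v)b$. Then $\nabla\Phi=-\nabla p/D+2pRv/D^2$, and

$$\nabla^2\Phi\,u=-\frac{(b\cdot u)a+(a\cdot u)b}{D}+\frac{2\big[(u^TRv)\nabla p+(u\cdot\nabla p)Rv+pRu\big]}{D^2}-\frac{8p\,(u^TRv)Rv}{D^3}.$$

Inserting the preceding bounds term by term yields

$$|\nabla\Psi|\prec T,\qquad|\nabla\Phi|\prec T^{3/2}\sqrt M,\qquad|\nabla^2\Phi\,u|_*\prec T^2\sqrt M .\tag{S14}$$

Since $|\Omega v|\prec1$, the term $r\,(\Omega v)\cdot\nabla\Psi$ is $O_\prec(T)$. For $\Phi$, apply Lemma 1(b) to the functions $u_2\cdot\nabla\Phi$ and $u_1\cdot\nabla\Phi$:

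$$\mathbb E_v[(\Omega v)\cdot\nabla\Phi]=\mathbb E_v[(\Omega\bar v)\cdot\nabla\Phi]+\mathbb E_v\big[u_1^T\tau\,\nabla^2\Phi\,u_2-u_2^T\tau\,\nabla^2\Phi\,u_1\big].\tag{S15}$$

The first integrand on the right is $O_\prec(T^{5/2})$, because $|\Omega\bar v|\le|\Pi\bar v|\prec T/\sqrt M$.

In the second integrand, any scalar part of $\tau$ cancels, because $\nabla^2\Phi$ is symmetric. We may therefore replace $\tau$ by its traceless part $\tau_0$. Lemma 1(b) gives

$$\mathbb E\|\tau_0\|_F^2\le K^2N,\qquad\mathbb E|\tau_0^Tu_j|^2\le4K^2.$$

The matrix $\tau_0(v)$ is independent of the old points, so Lemma 6 applies conditionally on $v$. The prefactor in (S10) for $B=\tau_0(v)$ thus has $L^2$ norm at most $M^{-1/6+o(1)}$.

Multiply (S15) by $\ell$, average over the other points, and use (S10) and (S14). Summing over the at most $2T^2$ new points gives

$$\big|\mathbb E[\ell\,\mathcal L(u_2\cdot\theta)]\big|\le M^{o(1)}\,T^2\,\frac{T}{\sqrt M}\big(T^2M^{1/3}+T^{5/2}\big)\le T^5M^{-1/6+o(1)}.$$

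Combining this with (S11) and (S13) proves the second assertion. ∎

## S6. Proof of Theorem 1

*Part (b).* We have $\langle\hat y-\bar y,g\rangle=\mathbb E[gv]\cdot(\theta-\bar\theta)$, and $|\mathbb E[gv]|\le1$. Fix a small $\gamma>0$.

If $L\ge M^{\gamma/2}$, Proposition 5 gives the claim. Otherwise, Proposition 7 bounds the second moment by $M^{3\gamma+o(1)}\le M^{4\gamma}/L$. Summing over an orthonormal basis of $\mathbb R^N$ gives the bound on the variance.

*Part (a).* Note that $\|\mathbb E\hat y-\bar y\|=\sup_e\mathbb E\,e\cdot(\theta-\bar\theta)$. Part (b) bounds this by $M^{\epsilon/2}L^{-1/2}$, which suffices when $L\ge M^{1/33-\epsilon}$.

For smaller $L$, apply Proposition 7 with $T=M^{1/33}$. Then $T^{-1/2}=T^5M^{-1/6}=M^{-1/66}$. The statement about the bias follows, after decreasing $\epsilon$, from $\|\bar y-y^*\|\le\|y^*\|\le1$.

*Part (c).* Let $G=(\Lambda+S_{M-1})^{-1}$, and let $v$ be a fresh sample. Conditioning on the training inputs gives

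$$\mathrm{Var}\ge\frac MK\,\mathbb E\frac{|Gv|^2}{(1+v^TGv)^2}.$$

Take $T=M^\gamma$ and $\mu=T^2/N$, and write $G_\mu=(\mu+S_{M-1})^{-1}$. Since $\Lambda\le\mu$,

$$G_\mu\le G\le(1+\mu\|G\|)G_\mu.$$

Lemma 4(a) gives $\|G\|\prec M$. Lemma 3(b) then gives $1+v^TGv\prec TM$. Applying that lemma at $T$ and at $2T$, we also obtain, w.o.p.,

$$\operatorname{Tr}G^2\ge\operatorname{Tr}G_\mu^2\ge\frac{\operatorname{Tr}G_\mu-\operatorname{Tr}G_{4\mu}}{3\mu}\ge\frac{N^2}{7T^3}.$$

Since $\mathbb E_v|Gv|^2=\operatorname{Tr}G^2$, we conclude that $\mathrm{Var}\ge M^{1-o(1)}T^{-5}$. Taking $\gamma$ small finishes the proof. ∎

## S7. Proof of Theorem 2

### A. Nonlinear Function Statistics

We use the standard Hermite expansion of the feature covariance; compare Refs. [1, 2]. Let $w_j$ be the columns of $W$, and let $C$ be the matrix of cosines between them. Gaussian concentration gives, w.o.p., $\|W\|=O(1)$ and $|\beta|\le2$. It also gives $|w_j|-1\prec M^{-1/2}$ and $C_{ij}\prec M^{-1/2}$ for $i\ne j$.

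Let $c_l(a)$ be the normalized Hermite coefficients of $t\mapsto\varphi(at)/\langle\varphi'\rangle$. As a vector in $\ell^2$, they are Lipschitz in $a$, and $c_1(1)=1$. We have

$$\Sigma_{ij}=\sum_{l\ge0}c_l(|w_i|)\,c_l(|w_j|)\,C_{ij}^l .$$

Each term is a positive semidefinite matrix, by the Schur product theorem.

A Lipschitz function that is not affine is not a polynomial. Hence $c_l(1)\ne0$ for some $l\ge3$. For this $l$, the off-diagonal row sums of $(|C_{ij}|^l)$ are $O_\prec(M^{-1/2})$. It follows that $\Sigma\ge cI$ w.o.p., for a constant $c>0$.

The map $x\mapsto z$ is $O(\|W\|)$-Lipschitz. Thus w.o.p. the assumptions of Theorem 1 hold with constant $K$, after a constant rescaling of the labels.

The off-diagonal entries of the terms with $l\ge2$ sum to $O_\prec(1/M)$. Therefore

$$\Sigma=\mathbb Ez\,\mathbb Ez^T+W^TW+\Delta\varphi\,I+E,\qquad\|E\|_F\prec1.\tag{S16}$$

Expand $b=\mathbb E[yz]$ in the same way, with errors now understood in probability:

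- The term of degree zero is $o(1)\,\mathbb Ez$, since $\langle f\rangle=0$ and $|\beta|\to1$.
- The term of degree one is $W^T\beta+o(1)$ in Euclidean norm.
- The remaining terms together have entries $O_\prec(1/M)$.

Since $|\Sigma^{-1/2}\mathbb Ez|\le1$, we obtain $|\Sigma^{-1/2}(b-W^T\beta)|\to0$. Also, $\|y^*\|^2\to1+\Delta f$.

### B. Evaluation of the Bias

For $t\ge0$, let $\kappa(t)\in(0,1)$ solve

$$\alpha_f(1-\kappa)(\kappa+\Delta\varphi+t)=\alpha_p\kappa.\tag{S17}$$

The Marchenko–Pastur law states that

$$N^{-1}\operatorname{Tr}(W^TW+\Delta\varphi+t)^{-1}=(\kappa(t)+\Delta\varphi+t)^{-1}+o(1).$$

The rank-one term and $E$ in (S16) do not affect the normalized traces below, because both $\Sigma$ and $W^TW+\Delta\varphi$ are bounded below. Hence

$$\tfrac1M\operatorname{Tr}\Sigma(\Sigma+t)^{-1}=F(\kappa(t))+o(1),$$

$$\tfrac1{N_f}\operatorname{Tr}W^TW\big[(\Sigma+t)^{-1}+t(\Sigma+t)^{-2}\big]=1-\kappa(t)+t\kappa'(t)+o(1).$$

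The errors are uniform in $t\ge0$, since the corresponding spectral test functions are uniformly bounded and uniformly Lipschitz on bounded sets.

From (1),

$$\|\bar y-y^*\|^2=\|y^*\|^2-b^T\big[(\Sigma+\lambda_*)^{-1}+\lambda_*(\Sigma+\lambda_*)^{-2}\big]b .$$

The matrix in brackets is at most $2\Sigma^{-1}$, so we may replace $b$ by $W^T\beta$. Since $\beta$ is independent of $W$ and $\lambda_*$, the resulting quadratic form concentrates around its mean. Thus

$$\|\bar y-y^*\|^2=\Delta f+\kappa(t)-t\kappa'(t)+o(1)\qquad\text{at }t=\lambda_* .$$

Define $h$ from $\kappa(t)$ as in (3). Equation (S17) gives

$$h(\kappa+\Delta\varphi+t)=\kappa(1-\kappa),\qquad\kappa'=\frac{h}{1-h}.$$

Consequently $\kappa-t\kappa'=(\kappa^2+h\Delta\varphi)/(1-h)$, and $h\le1/(1+\Delta\varphi)$.

It remains to identify $\kappa(\lambda_*)$. The equation for $\lambda_*$ is

$$1-\alpha_p\bar\lambda/t=F(\kappa(t))+o(1).$$

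Its left side increases with $t$, while $F(\kappa(t))$ decreases. Since $F'\le-\alpha_f$, removing the error term changes $\kappa$ by $o(1)$, uniformly in $\bar\lambda$. Equation (S17) gives $\alpha_p-F=\alpha_ft(1-\kappa)/\kappa$, so the exact equation is (2).

Theorem 1(a) now gives $\mathrm{Bias}^2-\mathcal B\to0$ in probability along every admissible sequence of parameters. The bias is bounded by a constant w.o.p. It also has polynomially bounded moments over $W$ and $\beta$, because $\lambda|\hat w|^2\le\sum_iy_i^2$. The convergence therefore holds in $L^1$, uniformly as stated.

### C. Monotonicity

The function $F$ is decreasing. On the range $F<\min(1,\alpha_p)$, the left side of (2) increases with both $\kappa$ and $\alpha_p$, and the right side decreases with $\kappa$. So $\kappa$ decreases as $\alpha_p$ grows. By (2), the quantity

$$Q:=\alpha_p-F=\frac{\alpha_p\alpha_f\bar\lambda(1-\kappa)}{\kappa(1-F)}$$

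then increases with $\alpha_p$.

Put $P=\alpha_f(1-\kappa)(\kappa^2+\Delta\varphi)/\kappa$ and $\eta=P/(P+Q)$. Since $P+Q=\alpha_p(1-h)$, Eq. (3) becomes

$$\mathcal B=\Delta f+\kappa^2+\kappa(1-\kappa)\eta .$$

At fixed $\kappa$, this decreases with $Q$. At fixed $Q$, the inequality $P'/P\ge-1/[\kappa(1-\kappa)]$ gives

$$\partial_\kappa\mathcal B\ge2\kappa+(1-2\kappa)\eta-\eta(1-\eta)=2\kappa(1-\eta)+\eta^2>0 .$$

Increasing $\alpha_p$ lowers $\kappa$ and raises $Q$, so it strictly lowers $\mathcal B$. ∎
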